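# Context Lookahead for Urgency of Information: A Four-Thirds Law for Gaussian Sources over Reliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote monitoring, the importance of a status changes with its context. Urgency of Information (UoI) captures this by weighting the squared estimation error, and the scheduler of Zheng, Zhou and Niu reads the weights one slot ahead. This paper determines how much a longer view can help in the worst case. We consider $N$ independent Gaussian random walks sharing $K$ reliable channels, with $n=N/K$ and arbitrary nonnegative weights independent of the noise. We construct a context in which every scheme with $L$ slots of lookahead incurs $\Omega(n/L^{3/4})$ times the UoI of a clairvoyant scheme, which knows all the weights. Conversely, with unrestricted computation, a factor $(1+n/L^{3/4})L^{o(1)}$ is achievable for every context. Thus one-slot lookahead improves the worst-case ratio of round robin by at most a constant, and the polynomial loss disappears at lookahead $n^{4/3+o(1)}$. Among schemes that ignore the errors, or equivalently for weighted Age of Information, the optimal ratio is $\Theta(1+n/\sqrt L)$.

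## I. Introduction

Remote monitoring and control systems divide a few wireless channels among many terminals, and the importance of each terminal varies with its situation. Part of this variation is predictable. A vehicle knows when it will reach an intersection, and a robot knows which task comes next. Since prediction becomes harder as the horizon grows, a designer needs to know how long a horizon is worth having.

Zheng, Zhou and Niu [1] introduced *Urgency of Information* (UoI), the product of a context weight and an error cost. Their scheduler ranks terminals by an index built from the current error and the next weight. Assuming that weights and errors are independent, they bound its UoI by that of a stationary randomized schedule. They give no lower bound.

For constant weights, observing the error gains a constant factor: three for a Wiener source [2], and about three in random access [3]. Context-dependent losses are also studied in [4]. The closest work on arbitrary costs is that of Tripathi and Modiano [5], who prove regret bounds for Age of Information (AoI) when costs are fixed within epochs and all ages are reset for free between epochs. Competitive ratios for AoI are known for adversarial channels [6], arrivals [7] and update costs [8]. Critical amounts of lookahead have been found in admission control [9], [10]. To our knowledge, none of these works determines the value of lookahead on the weights when terminals compete for channels.

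With $N$ terminals and $K$ channels, one round of updates takes $n=N/K$ slots. One might expect a lookahead of a few rounds to suffice, but it does not. For Gaussian random walks, reliable channels and weights independent of the noise, we prove the following.

1. Every scheme with lookahead $L$ loses a factor $\Omega(n/L^{3/4})$ against a clairvoyant scheme on some context (Theorem 1). For $L=1$, no redesign of the index in [1] beats the worst-case ratio of round robin by more than a constant.
2. A factor $1+9n/L^{3/4}$ is achievable against clairvoyant schemes that ignore the errors (Theorem 2). Against all clairvoyant schemes, the same holds up to a factor $L^{o(1)}$ (Theorem 3). These results hold for every $K$ and place no limit on computation.
3. For weighted AoI, the optimal factor is $\Theta(1+n/\sqrt L)$ (Theorems 1 and 2). Observing the errors therefore lowers the critical lookahead exponent from $2$ to $4/3$.

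The exponents have a simple explanation. A scheduler that diverts a fraction $\epsilon$ of its transmissions to idle terminals keeps their variances near $n/\epsilon$. If one of them suddenly becomes important, this costs a factor $n/(\epsilon L)$. Skipping a fraction $\epsilon$ of the useful transmissions costs a factor $\epsilon n$ if they are chosen blindly, but only $\epsilon^3n$ if they carry the smallest errors. Balancing the two costs gives both laws.

Section II sets up the model, and Section III gives the lower bound. Sections IV and V give the upper bounds, and Section VI concludes.

## II. Context Lookahead: Model and Metric

### A. System Model

We use the multi-terminal model of [1] with success probability one:

$$Q_{i,t+1}=(1-U_{i,t})Q_{i,t}+A_{i,t},\qquad Q_{i,0}=0,\qquad \sum_{i=1}^NU_{i,t}\le K .$$

Here $U_{i,t}\in\{0,1\}$, $n=N/K\ge1$, and the $A_{i,t}$ are independent $\mathcal N(0,1)$ variables. Unequal variances can be absorbed into the weights $\omega_{i,t}\ge0$.

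The decision in slot $t$ first affects time $t+1$, so we call $w_{i,t}=\omega_{i,t+1}$ the weight of slot $t$. The total UoI of a scheme $\pi$ is

$$F(\pi,\omega)=\sum_{i,t}w_{i,t}e_{i,t},\qquad e_{i,t}=\mathrm E[Q_{i,t+1}^2]=1+\mathrm E[(1-U_{i,t})Q_{i,t}^2].$$

Schemes may be centralized and randomized, and in slot $t$ they observe all errors up to time $t$. A scheme has *lookahead* $L$ if it also knows the weights of all slots up to $t+L-1$. The scheme of [1] has $L=1$. A *clairvoyant* scheme knows all weights, but not future noise.

A scheme is *status-blind* if it ignores the errors. In that case $e_{i,t}$ is the expected age at time $t+1$, so $F$ is the weighted AoI. A *timetable* is a deterministic, status-blind, clairvoyant scheme. Let $F^*(\omega)$ and $F^\circ(\omega)$ be the least UoI of clairvoyant schemes and of timetables, respectively, so that $F^*\le F^\circ$.

### B. Competitive Ratio

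**Definition 1.** The optimal competitive ratio is

$$\mathrm{CR}(N,K,L)=\inf_\pi\sup_\omega\frac{F(\pi,\omega)}{F^*(\omega)},$$

where $\pi$ has lookahead $L$, and the slot weights are deterministic, finitely supported and not all zero.

For example, round robin has ratio at most $\lceil n\rceil$, since it keeps $e_{i,t}\le\lceil n\rceil$ while every scheme has $e_{i,t}\ge1$.

Upper bounds on this ratio extend to long-run averages, because deleting the weights after slot $T+L$ changes no decision up to slot $T$. They extend to random weights independent of the noise by conditioning.

### C. Two Properties of Gaussian Noise

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\mathrm E[X;E]=\mathrm E[X\mathbf 1_E]$. We use the standard fact that, for a centered Gaussian $G$, the variable $|x+G|$ is stochastically increasing in $|x|$. The second property bounds the cost of staying silent.

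**Lemma 1.** Let $G\sim\mathcal N(0,v)$ be independent of $Y$. Every event $E$ satisfies

$$\mathrm E[(Y+G)^2;E]\ge\tfrac v2\,\mathrm P(E)^q\tag{1}$$

with $q=3$. If $G$ is independent of $(Y,\mathbf 1_E)$, then (1) holds with $q=1$.

*Proof:* Given in Appendix A. ∎

## III. Lower Bound

We treat two cases together. Set $q=3$ for general schemes and $q=1$ for status-blind schemes, and let $\alpha=q/(q+1)$.

### A. Context Process

Let $h=\lfloor n/100\rfloor$ and assume $h\ge L^\alpha$. Otherwise $n/L^\alpha\le200$, and a lower bound of that order is trivial. Put

$$B=\lceil hL^{1-\alpha}\rceil\ge\max(h,L),\qquad \ell=\min(h,L).$$

Choose $h$ groups of $K$ *busy* terminals, and $99Kh$ other terminals called *dormant*. Time is divided into independent cycles with three phases.

| Phase | Length | Weights in the $j$-th slot of the phase |
|---|---|---|
| I | $B$ | $1$ for each terminal in busy group $j\bmod h$ |
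| II | $16\ell$ | none |
| III | $L$ | $B/L$ for each terminal in busy group $j\bmod h$ |

In the last slot of Phase III, each member of a uniformly random set $S$ of $16K\ell$ dormant terminals also has weight $B/(16\ell L)$. All other weights are zero. A scheme with lookahead $L$ first sees $S$ when Phase III begins.

A timetable can serve the weighted busy group in each slot of Phases I and III, and serve $S$ during Phase II. Each busy phase then costs $KB$. The members of $S$ have $e_{i,t}\le16\ell+L\le17L$ in the last slot. The timetable therefore pays at most $19KB$ per cycle.

### B. Performance Analysis

Fix a cycle and a scheme with lookahead $L$. Write its expected UoI in that cycle as $\gamma KB$, and set $f=(2\gamma/h)^{1/q}$.

**Lemma 2.** In Phase I or III, of length $T$, the expected number of transmissions by dormant terminals is at most $K\min(T,h)+fKT$.

*Proof:* Given in Appendix B. ∎

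**Theorem 1.** Suppose $h\ge L^\alpha$. Under the above context, every scheme with lookahead $L$ has expected UoI in each cycle at least

$$\frac{h}{304\,L^{\alpha}}$$

times that of the timetable, even if it knows the law of the context. Here $\alpha=3/4$ for general schemes and $\alpha=1/2$ for status-blind schemes.

*Proof:* It suffices to show $\gamma\ge h/(16L^\alpha)$. If $f\ge h/B$, then $B\le2hL^{1-\alpha}$ and $q(1-\alpha)=\alpha$ give

$$\gamma\ge\frac h2\Big(\frac hB\Big)^q\ge\frac{h}{16L^\alpha}.$$

Now let $f<h/B$, so that $fB\le h$ and $fL\le\ell$. By Lemma 2 and the length of Phase II, dormant terminals make at most $2Kh$, $16Kh$ and $2K\ell$ transmissions in expectation in the three phases.

Let $I$ be a uniform member of $S$. It is uniform among the dormant terminals and independent of all decisions before Phase III. Hence it is served during the cycle with probability at most $18/99+1/8<1/2$.

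If $I$ is not served, its final error is its error at the start of the cycle plus an independent Gaussian of variance at least $B$. By Lemma 1, its mean squared error is at least $B/16$. The total weight of $S$ is $KB/L$, so $\gamma\ge B/(16L)\ge h/(16L^\alpha)$. ∎

Taking one cycle and the worst set $S$ for the given scheme, as in Yao's principle [11], yields $\mathrm{CR}=\Omega(1+n/L^{3/4})$. The weights here are strongly structured in time, and the theorem does not contradict the bound in [1]. It shows that a guarantee of $o(n)$ against the clairvoyant optimum requires more than one slot of lookahead.

## IV. Competing with Timetables

### A. Scheduling Scheme

We use the Gaussian-preserving trigger of Han et al. [12], which was applied to channel sharing in [13]. Let $Z\sim\mathcal N(0,P)$, $0<a\le1$ and $0\le y\le\sqrt a$. Given $Z$, a *$(y,a)$-test* passes with probability

$$\frac y{\sqrt a}\exp\Big(-\Big(\frac1a-1\Big)\frac{Z^2}{2P}\Big).\tag{2}$$

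Multiplying (2) by the density of $Z$ shows that the test passes with overall probability $y$, and that $Z\sim\mathcal N(0,aP)$ given a pass. The test uses only $|Z|$, and for $a=1$ it ignores $Z$.

Planning is done in blocks $\{s+1,\dots,s+L\}$, where $s\equiv\phi\pmod L$ and $\phi$ is uniform. Averaging over block alignments is borrowed from [14]. For each slot $t$, the offset $t-s$ is uniform on $\{1,\dots,L\}$. All weights of a block are known in its first slot.

A plan *calls* exactly $K$ terminals in each slot $t\ge1$. Slot $0$ counts as a call of every terminal. A call is *short* if the previous call of that terminal was at most $4n$ slots earlier. Fix $\epsilon\le1/2$. Calls are executed as follows.

1. A short call triggers a *skip test*, which is an $(\epsilon,a)$-test.
2. If the test passes, the channel is offered to a uniformly random terminal. That terminal is *refreshed*, meaning that it transmits in this slot.
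3. In all other cases the called terminal transmits.

Given the test outcomes and refresh choices, the errors are independent centered Gaussians. This follows by induction, since each test involves one terminal and each failure resets its error. Tests use the current conditional variance, whose value at the end of slot $t$ we denote by $P_{i,t}$. The outcomes are therefore independent coins of bias $\epsilon$, and $e_{i,t}=1+\mathrm E[P_{i,t}]$.

To choose the plan, set $B=4n/\epsilon$. Let $\tilde e_{i,t}=1+t-r$ if $r$ is the last call of $i$ in $[s+1,t]$, and let $\tilde e_{i,t}=1+B$ if there is no such call. In each block, use a plan minimizing $\sum w_{i,t}\tilde e_{i,t}$.

### B. Performance Analysis

Let $D_{i,t}$ be the time elapsed at the end of slot $t$ since terminal $i$ was last refreshed, or since slot $0$ if it never was.

**Lemma 3.** For any fixed sequence of calls, with independent skips of probability $\epsilon\le1/2$, we have $\mathrm E[D_{i,t}]\le4n/\epsilon$.

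*Proof:* Given in Appendix C. ∎

**Theorem 2.** There is a scheme with lookahead $L$ such that

$$F(\pi,\omega)\le(1+9n/L^{3/4})F^\circ(\omega)\quad\text{for all }\omega.$$

There is also a status-blind scheme with lookahead $L$ and factor $1+12n/\sqrt L$.

*Proof:* Fix $\phi$. If $r$ is a short call of $i$ with predecessor $r'$, then $\mathrm E[P_{i,r}]\le\epsilon a(\mathrm E[P_{i,r'}]+4n)$. After any other call, $P_{i,r}=0$. Thus $\mathrm E[P_{i,r}]\le8\epsilon an$ after every call. Also $P_{i,t}\le D_{i,t}$, so $\mathrm E[P_{i,t}]\le B$ at all times. These two bounds give

$$e_{i,t}\le\tilde e_{i,t}+8\epsilon an.$$

Take an optimal timetable that uses all channels, with mean squared errors $e^\circ_{i,t}\ge1$. Its restriction to each block is a candidate plan. Its last call of $i$ up to slot $t$ precedes the block with probability at most $e^\circ_{i,t}/L$ over $\phi$. Its value of $\tilde e_{i,t}$ therefore has mean at most $(1+B/L)e^\circ_{i,t}$. By the optimality of our plan,

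$$F(\pi,\omega)\le\Big(1+\frac{4n}{\epsilon L}+8\epsilon an\Big)F^\circ(\omega).$$

Choose $\epsilon=\frac12L^{-1/4}$ and $a=\epsilon^2$ for the first claim. Choose $\epsilon=\frac12L^{-1/2}$ and $a=1$ for the second. ∎

By Theorem 1, both factors are optimal up to a constant.

## V. Competing with All Clairvoyant Schemes

A general clairvoyant scheme can leave an important terminal unserved when its error happens to be small. Our errors differ from its errors, so copying its decisions may be expensive. We instead run a scheduler on *virtual* errors. These are generated so that, at selected slots, a virtual error can be small only if the real error has a small conditional variance.

### A. Shadow Errors

Set

$$\lambda=\ln(3L),\qquad\eta=\frac1{2\lambda},\qquad a=\frac1{4(1-\eta)^2}<1,\qquad b=\frac4{\eta^2}.$$

A *steering test* is a $(y,a)$-test with $y\le1/2$. Its failure causes no transmission. Skip tests are now $(\epsilon,\epsilon^2)$-tests, and their failure still causes one.

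The *record* consists of all test outcomes, virtual paths and refresh choices so far. It determines which tests are run and who transmits. Since a failed steering test destroys Gaussianity, all tests are applied to upper bounds on the errors.

**Lemma 4.** The scheme can maintain variables $Z_i\ge|Q_i|$ which, given the record, are independent and distributed as $|\mathcal N(0,P_i)|$. Starting from zero, $P_i$ changes as follows:

- it increases by $1$ at the start of each slot $t\ge1$;
- it becomes $0$ after a transmission;
- it is multiplied by $\epsilon^2$ after a passed skip test;
- it is multiplied by $a$ after a passed steering test, and by $b$ after a failed one.

*Proof:* Given in Appendix D. ∎

### B. Steering a Virtual Error

Let $\psi(x)=\min(1+x^2,L)$. Suppose a virtual error equals $x$ at the end of slot $r$ and must be generated up to slot $t$, where $1\le t-r\le L$. For a Brownian motion $W$ on $[r,t]$ started at $x$, define

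$$M_u=\mathrm E[\psi(W_t)^{-1/2}\mid W_u],\qquad \tau_j=\inf\{u\in[r,t]:M_u\ge2^jM_r\},$$

with $\inf\emptyset=\infty$. The process $M$ is a continuous martingale with values in $[L^{-1/2},1]$. By the maximal inequality, the conditional probability $y_j$ of $\{\tau_{j+1}\le t\}$, given the path up to $\tau_j$, is at most $1/2$.

*Steering* samples $W$ in stages $j=0,1,\dots$. In slot $\max(\lceil\tau_j\rceil,r+1)$, before the scheduling decision, run a steering test with $y=y_j$.

- If it passes, sample the path up to $\tau_{j+1}$ conditionally on $\tau_{j+1}\le t$, and go to the next stage.
- If it fails, sample the rest of the path conditionally on $\tau_{j+1}=\infty$.

The virtual error in slot $u$ is $W_u$.

**Lemma 5.** At most one test fails during steering. Let $P$ be the terminal's value of $P_i$ at the end of slot $r$, and $P'$ its value just before the decision in slot $t$. If steering runs to completion, then

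$$P'\le\Lambda\Big(1+\frac{P}{\max(\psi(x),\,t-r)}\Big)\psi(W_t),\tag{3}$$

where $\Lambda=C_0\lambda^5\ge b$ and $C_0$ is an absolute constant.

*Proof:* Given in Appendix E. ∎

### C. Scheduling Scheme

Each use of (3) loses a factor $\Lambda$, so we steer toward only a few slots. Set

$$m=\Big\lceil\sqrt{\lambda/\ln\lambda}\Big\rceil,\quad R=(3L)^{2/m},\quad\Gamma=\Lambda^{3m},\quad\epsilon=\frac{L^{-1/4}}{\sqrt{8\Gamma}},\quad B=\frac{5\Gamma n}{\epsilon}.$$

Use the random blocks of Section IV, and put $\beta_t=1+B/(t-s)$.

*Virtual system.* Each block has a copy of the model of Section II, with errors $X_{i,t}$ that start from zero at the end of slot $\max(s,0)$. Write $\tilde e_{i,t}$ for its mean squared errors. Its scheduler sees only the current virtual errors and minimizes $\sum\beta_tw_{i,t}\tilde e_{i,t}$ over the block by dynamic programming.

By backward induction and stochastic monotonicity, the value function is nondecreasing in each $|X_i|$. We may therefore assume that exactly $K$ terminals are selected in each slot. These selections are the calls, and they are executed by steps 1–3 of Section IV. A call always resets the virtual error. A refresh does not affect it.

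*Runs and marks.* A *run* of terminal $i$ starts at the end of slot $r$ whenever its virtual error is reset by a call or by a new block. In the latter case it is an *opening run*. The run belongs to the block containing $r+1$. It is *alive* at a slot $t$ of that block if $i$ is not called in $(r,t]$.

Let $Y_r(t)$ be the probability of being alive at $t$, given that a run starts at $r$. This is computed for independent standard Gaussian increments, and $Y_r(r)=1$. Put $t_0=r$, and let $t_{k+1}$ be the first later slot of the block with

$$Y_r(t_{k+1})\le Y_r(t_k)/R.$$

Stop if no such slot exists, if $Y_r(t_k)=0$, or if $k=m$. The slots $t_1,t_2,\dots$ are the *marks* of the run. They are deterministic given $i$, $r$, $\phi$ and the weights.

*Generation of increments.* Each segment $(t_k,t_{k+1}]$ is steered, and is abandoned if the terminal is called. At most $3m$ segments are steered between consecutive calls of a terminal. All other virtual increments are drawn independently from $\mathcal N(0,1)$.

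### D. UoI Upper Bound

**Lemma 6.** For every $\phi$, $i$ and $t\ge1$, the scheme satisfies $e_{i,t}\le10m\Gamma^2R^3\beta_t\tilde e_{i,t}$.

*Proof:* Given in Appendix F. ∎

**Theorem 3.** In the model of Section II, there are absolute constants $c,C>0$ such that, for all $N\ge K\ge1$ and $L\ge1$,

$$c\Big(1+\frac n{L^{3/4}}\Big)\le\mathrm{CR}(N,K,L)\le\Big(1+\frac n{L^{3/4}}\Big)\exp\Big(C\sqrt{\ln(3L)\ln\ln(3L)}\Big).$$

*Proof:* The lower bound was shown in Section III. For the upper bound, let $e^*_{i,t}$ be the mean squared errors of any clairvoyant scheme. Zero initial errors minimize the block's value function, so in every block

$$\sum\beta_tw_{i,t}\tilde e_{i,t}\le\sum\beta_tw_{i,t}e^*_{i,t}.$$

The mean of $\beta_t$ over $\phi$ is at most $1+B\lambda/L$, and slot $0$ costs the same under every scheme. Lemma 6 therefore gives

$$\mathrm{CR}\le10m\Gamma^2R^3\Big(1+5\sqrt8\,\lambda\Gamma^{3/2}\frac n{L^{3/4}}\Big).$$

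The logarithms of $m$, $\lambda$, $\Gamma$ and $R$ are all $O(\sqrt{\lambda\ln\lambda})$. ∎

In particular, if $L=n^{\theta+o(1)}$ for a fixed $\theta\ge0$ as $n\to\infty$, then $\mathrm{CR}=n^{\max(1-3\theta/4,\,0)+o(1)}$, uniformly in $K$.

## VI. Conclusions

For Gaussian random walks on reliable channels, the worst-case price of seeing the context only $L$ slots ahead is $1+n/L^{3/4}$, up to a subpolynomial factor in $L$. The critical lookahead exponent is $4/3$ for UoI and $2$ for weighted AoI. Both horizons are much longer than one round of updates.

The constants have not been optimized, and the hard context saturates the channels during its busy phases. We leave open whether the subpolynomial factor in Theorem 3 can be removed, whether the upper bounds can be attained efficiently, and how packet losses change the exponents.

## Appendix A: Proof for Lemma 1

The density of $Y+G$ is at most $(2\pi v)^{-1/2}$. The $p$-quantile of $|Y+G|$ is therefore at least $p\sqrt{\pi v/2}$, and

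$$\mathrm E[(Y+G)^2;E]\ge\int_0^{\mathrm P(E)}\frac{\pi v}2p^2\,dp\ge\frac v2\mathrm P(E)^3.$$

In the independent case, the left side equals $\mathrm E[Y^2;E]+v\mathrm P(E)$.

## Appendix B: Proof for Lemma 2

Consider the $K(T-h)^+$ pairs $(i,t)$ in which a busy terminal $i$ has positive weight and $t$ is not among the first $h$ slots of the phase. Let $y_{i,t}$ be the probability that $i$ is not served in $[t-h+1,t]$. On that event,

$$Q_{i,t}=(1-U_{i,t-h})Q_{i,t-h}+\sum_{u=t-h}^{t-1}A_{i,u}.$$

Lemma 1 gives $e_{i,t}\ge hy_{i,t}^q/2$. Each pair has weight $B/T$, so $\sum y_{i,t}^q\le KTf^q$. By Hölder's inequality, $\sum y_{i,t}\le KTf$.

The windows of any one terminal are disjoint and lie in the phase. Busy terminals thus make at least $K(T-h)^+-KTf$ transmissions in expectation. Subtracting this from the capacity $KT$ proves the lemma.

## Appendix C: Proof for Lemma 3

Take a window of $k\ge4n$ slots in $[1,t]$. Each terminal has at most $1+k/(4n)$ calls in it that are not short. The total number of such calls is at most $N+Kk/4\le Kk/2$, so at least $Kk/2$ calls are short.

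Each short call refreshes $i$ independently with probability $\epsilon/N$. Hence $\mathrm P(D_{i,t}\ge k)\le e^{-\epsilon k/(2n)}$ for $k\ge4n$. Summing over $k\ge1$ gives $\mathrm E[D_{i,t}]\le4n+2n/\epsilon\le4n/\epsilon$.

## Appendix D: Proof for Lemma 4

We check that each operation preserves the claim. Transmissions set $Z_i=0$, and passed tests are covered by (2). Conditioning on a test outcome preserves independence, since the test involves one terminal. Virtual paths and refresh choices are sampled from the record with fresh randomness, so they reveal nothing further.

*Noise.* Let $\Phi_x$ be the distribution function of $|x+G|$ for $G\sim\mathcal N(0,1)$. When the error moves from $Q$ to $Q+A$, replace $Z$ by

$$Z'=\Phi_Z^{-1}\big(\Phi_{|Q|}(|Q+A|)\big).$$

Since $\Phi_Z\le\Phi_{|Q|}$, we have $Z'\ge|Q+A|$. Given the entire past, $Z'$ has the law of $|Z+G|$, independently across terminals. Thus $P$ increases by one.

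*Failed steering test.* Scale to $P=1$ and write $\Phi=\Phi_0$. The probability (2) is at most $1-\eta$, and $y\le1/2$. The density of $Z$ after failure therefore lies between $\eta$ and $2$ times its previous density. Its distribution function $\Psi$ satisfies $\Psi\ge\eta\Phi$ and $1-\Psi\le2(1-\Phi)$.

For $z\le2$, concavity gives $\Phi(z)\ge0.47z$, and so

$$\Phi(\eta z/2)\le0.4\eta z\le\Psi(z).$$

For $z\ge2$, comparing Gaussian densities gives $1-\Phi(z-1)\ge e^{z-1/2}(1-\Phi(z))$, and so

$$1-\Psi(z)\le1-\Phi(z-1)\le1-\Phi(\eta z/2).$$

Hence $\Psi(z)\ge\Phi(z/\sqrt b)$ for all $z$. The replacement $Z'=\sqrt b\,\Phi^{-1}(\Psi(Z))$ is at least $Z$ and has law $|\mathcal N(0,b)|$.

## Appendix E: Proof for Lemma 5

We first show that

$$M_u^2\le\frac{C\lambda^2}{\max(\psi(W_u),\,t-u)}.\tag{4}$$

This is immediate for $u=t$, so let $v=t-u>0$ and $w=W_u$. The integral of $\psi^{-1/2}$ over $[-\sqrt L,\sqrt L]$ is at most $C\lambda$, and $\psi=L$ outside this interval. The conditional density of $W_t$ is at most $v^{-1/2}$. Since $v\le L$, it follows that $M_u\le C\lambda/\sqrt v$.

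Next, $\psi(z)\ge\psi(w)/4$ for $|z|\ge|w|/2$, while the conditional density is at most $1/|w|$ for $|z|<|w|/2$. Thus

$$M_u\le2\psi(w)^{-1/2}+L^{-1/2}+C\lambda/|w|.$$

For $|w|\ge1$ this is at most $C\lambda\psi(w)^{-1/2}$. For $|w|<1$ the same bound follows from $M_u\le1$. This proves (4).

Steering runs no test after its first failure. Suppose that tests $0,\dots,\nu-1$ pass and test $\nu$ fails. Then three bounds hold.

- Since $2^\nu M_r\le1$, we have $\nu\le\frac12\log_2L$. Hence $a^k\le C4^{-k}$ for $k\le\nu$.
- Since $M_t<2^{\nu+1}M_r$, we have $4^{-\nu}\le4M_r^2\psi(W_t)$.
- By (4) at time $\tau_j$, we have $t-\tau_j\le C\lambda^24^{-j}M_r^{-2}$ for $j\le\nu$.

One unit of variance is added before test $0$, and at most $t-\tau_j$ units are added after test $j$. Refreshes only lower the variance. Consequently,

$$
\begin{aligned}
P'&\le b\,a^\nu(P+1)+b\sum_{j<\nu}a^{\nu-1-j}(t-\tau_j)+(t-\tau_\nu)\\
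&\le Cb\,\psi(W_t)\big[(P+1)M_r^2+(\nu+1)\lambda^2\big].
\end{aligned}
$$

Applying (4) at $u=r$, with $b=16\lambda^2$ and $\nu+1\le2\lambda$, gives (3).

## Appendix F: Proof for Lemma 6

Fix $\phi$ and $i$, and omit the index $i$. Values of $P$ and $X$ are taken at the end of a slot.

*Step 1: the law of the record.* By Lemma 4, each test passes with its nominal probability given the record. The record therefore has the same law as if every test were a coin flip with that probability.

In this description, steering samples a fresh Brownian path: it draws the indicator of an event and then draws the path conditionally on that indicator. Segments are started and abandoned according to past and present virtual errors only. Hence the virtual increments are independent standard Gaussians, and the virtual errors of different blocks are independent.

Let $\mathcal V$ consist of all virtual paths and steering outcomes. It determines the calls, and the skip coins and refresh choices are independent of it. Each $P_t$ is a function of the record, and $e_t\le1+\mathrm E[P_t]$ by Lemma 4.

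*Step 2: coarse bounds.* Between consecutive calls, failed steering tests multiply $P$ by at most $b^{3m}\le\Gamma$ in total. By induction, $P\le n/\sqrt L$ after every call. Indeed, a transmission leaves $P=0$, and a passed skip test leaves at most $\epsilon^2\Gamma(n+4n)\le n/\sqrt L$. Thus

$$\mathrm E[P_r\mid\mathcal V]\le\epsilon n/\sqrt L\le B/L\quad\text{if the terminal is called in slot }r.\tag{5}$$

Starting from the later of the last call and the last refresh gives $P_t\le\Gamma(n+D_t)$. By Lemma 3,

$$\mathrm E[P_t\mid\mathcal V]\le B\quad\text{for all }t.\tag{6}$$

*Step 3: exceptional runs.* Call a run *late* if, when it starts, more than $2m$ segments have been steered since the last call. A late run is an opening run. At most $m$ of those segments belong to the run started by that call. The others belong to opening runs of the immediately preceding blocks, in which the terminal was never called.

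If the opening run of a block has $k$ marks, the block contains no call of the terminal with probability at most $R^{-k}$. Consider the shortest string of blocks immediately preceding the current one whose opening runs have at least $m$ marks in total. This string is deterministic, and lateness requires that it exist and contain no call of the terminal. By independence, lateness has probability at most $R^{-m}$.

Call slot $t$ *exceptional* if a run alive at $t$ is late or has survived its $m$-th mark. There are at most $L$ possible starts for that run, so this has probability at most $(L+1)R^{-m}\le1/L$. By (5) and (6),

$$\mathrm E[P_t;\ t\text{ is exceptional or a call}]\le2B/L.\tag{7}$$

*Step 4: a pathwise bound.* Let $E_r$ be the event that a run starts at $r<t$ and is alive at $t$. Suppose $E_r$ holds and $t$ is not exceptional. Let $t_k$ be the last of $t_0,t_1,\dots$ that is at most $t$. Then $k<m$, and all segments of the run so far have been steered. Put

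$$d=t-t_k,\qquad\kappa=m\Gamma\Big(1+\frac{P_r}{t-r}\Big).$$

Throughout $[r,t]$ we have $P\le\Gamma(P_r+t-r)=\kappa(t-r)/m$. The marks cut $(r,t]$ into at most $m$ pieces, so one piece has length at least $(t-r)/m$.

If this piece is $(t_k,t]$, then $P_t\le\kappa d$. Otherwise it is a completed segment, and (3) bounds $P/\psi(X)$ at its end by $2\Lambda\kappa$. By (3) again, each later completed segment multiplies this bound by at most $2\Lambda$. Finally, $P_t\le b(P_{t_k}+d)$. Since $(2\Lambda)^m\le\Gamma$, both cases give

$$P_t\le m\Gamma^2\Big(1+\frac{P_r}{t-r}\Big)\big(1+X_{t_k}^2+d\big),\tag{8}$$

where $X_{t_0}=0$.

Given $\mathcal V$, the factor $1+P_r/(t-r)$ has mean at most $\beta_t$. This follows from (6) if $r=s$, from $P_0=0$ if $r=0$, and from (5) otherwise.

*Step 5: comparison with the virtual cost.* Fix $r$ with $k<m$ and $\mathrm P(E_r)>0$. Let $H$ be the event that the run starts at $r$ and the terminal is not called in $(r,t_k]$. There is no mark in $(t_k,t]$, so $\mathrm P(E_r\mid H)\ge1/R$.

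On $E_r$ we have $X_t=X_{t_k}+G$, where $G$ is the sum of the next $d$ virtual increments. Given $H$, it is $\mathcal N(0,d)$ and independent of $X_{t_k}$. Lemma 1 yields

$$d\,\mathrm P(H)\le2R^3\,\mathrm E[X_t^2;E_r].$$

Since $X_{t_k}^2\le2X_t^2+2G^2$ on $E_r$,

$$\mathrm E[X_{t_k}^2+d;E_r]\le2\,\mathrm E[X_t^2;E_r]+3d\,\mathrm P(H)\le8R^3\,\mathrm E[X_t^2;E_r].$$

Now take expectations in (8), first conditionally on $\mathcal V$, and sum over the disjoint events $E_r$. Adding (7) gives

$$e_t\le1+\frac{2B}L+8m\Gamma^2R^3\beta_t\tilde e_t\le10m\Gamma^2R^3\beta_t\tilde e_t,$$

because $\beta_t\ge1+B/L$ and $\tilde e_t\ge1$.

## References

[1] X. Zheng, S. Zhou, and Z. Niu, "Urgency of information for context-aware timely status updates in remote control systems," arXiv:2002.07987, 2020.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

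[3] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[4] T. Z. Ornee, M. K. C. Shisher, C. Kam, and Y. Sun, "Context-aware status updating: Wireless scheduling for maximizing situational awareness in safety-critical systems," arXiv:2310.06224, 2023.

[5] V. Tripathi and E. Modiano, "An online learning approach to optimizing time-varying costs of AoI," in *Proc. ACM MobiHoc*, 2021.

[6] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471, 2020.

[7] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399, 2022.

[8] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381, 2025.

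[9] K. Xu, "Necessity of future information in admission control," *Operations Research*, vol. 63, 2015.

[10] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[11] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. IEEE FOCS*, 1977.

[12] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," arXiv:1402.0599, 2014.

[13] D. Han, J. Wu, Y. Mo, and L. Xie, "On stochastic sensor network scheduling for multiple processes," arXiv:1611.08222, 2016.

[14] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. International Green Computing Conference*, 2012.
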